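# A Hadamard formula for interface identification in nonlocal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape derivative of the tracking functional in nonlocal interface identification is known as a volume expression. We prove that for $C^2$ interfaces it is an integral over the interface, and we compute the density. For singular symmetric kernels of order $2s$, $0<s<1$, we assume coefficients that are Lipschitz continuous near the diagonal, data in $L^p$ with $p$ large enough, and a forcing term whose jump is continuous or in $W^{1,1}$ near the interface. An explicit contrast threshold decides the form of the density. Below it the density contains an absolutely convergent integral, above it a finite part, and at it a principal value plus a local term. Examples show that the threshold is sharp. We also treat bounded, possibly nonsymmetric coercive kernels, with $L^2$ data that are continuous or in $H^1$ near the interface.

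## 1 Introduction

Nonlocal operators describe transport by jumps, and they occur in anomalous diffusion and peridynamics [4]. In a body made of two materials, the rate of a jump depends on the materials at both of its ends, so the kernel is discontinuous across the interface. Recovering the interface from a measured state is a shape optimization problem.

Schulz, Schuster and Vollmann [1] computed the shape derivative for this problem. Their formula consists of volume integrals that contain derivatives of the kernel, the deformation field and the data, and the data are required to lie in $H^1$. Later papers treat second derivatives [2] and local-to-nonlocal couplings [3].

By the structure theorem [5], a shape derivative is a distribution on the interface that acts on the normal velocity. That theorem does not say whether the distribution is a function, or which one. For the fractional Laplacian with a moving Dirichlet boundary, the density was found by Dalibard and Gérard-Varet [6] in a special case and by Djitte, Fall and Weth [7] for all orders. We know of no corresponding formula for an interior interface.

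In this paper we determine the density for $C^2$ interfaces and deformation fields. For singular kernels the natural candidate at an interface point $z$ is
$$\int (u(z)-u(y))\,(v(z)-v(y))\,\big(\gamma_{1\iota(y)}-\gamma_{2\iota(y)}\big)(z,y)\,dy ,$$
where $u$ is the state, $v$ is the adjoint and $\iota(y)$ is the material at $y$. For kernels $\sigma_{ij}|x-y|^{-d-2s}$ with constant coefficients, this candidate is correct if
$$\Big(\frac{\sigma_{11}}{\sigma_{12}}-1\Big)_+\Big(\frac{\sigma_{22}}{\sigma_{12}}-1\Big)_+<\big(s\,\mathrm B(s,s)\big)^2,$$
where $\mathrm B$ is the Beta function. Beyond this threshold the integral can diverge. At the threshold it can converge to the wrong value.

Theorem 4.2 gives the correct formula in all three regimes. It allows anisotropic coefficients that are Lipschitz near the diagonal, and the regime may change along the interface. The measurement only has to lie in $L^p$ for an explicit range of $p$, and the jump of the forcing term has to be continuous or in $W^{1,1}$ near the interface. No kernel is differentiated, so sharp truncation needs no separate treatment. Our singular kernels include the model example of [1] with Lipschitz coefficients, but not every kernel allowed by the abstract hypothesis of [1].

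The proof has two ingredients: an expansion of solutions at the interface, and a one-dimensional cancellation that removes the divergent part of the difference quotient. Several of its tools are known:

- We use the averaged adjoint of Laurain and Sturm [11], here without a pull-back.
- The blow-up argument follows Ros-Oton and Serra [10].
- Mellin transforms were used for nonlocal Liouville theorems by Dipierro, Ros-Oton, Valdinoci and Weidner [9].
- Interface exponents that depend on the coefficients appear in Kriventsov's work on a local-nonlocal problem [8].

Section 2 formulates the problem and Section 3 collects basic tools. Section 4 contains the main theorem and its proof, and Section 5 gives examples. The proofs of four lemmas are placed in the appendices.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. A *shape* is the boundary $\Gamma$ of an open set $\Omega_1\Subset\Omega$ of class $C^2$. Its outer normal is $n$ and its mean curvature is $H=\operatorname{div}_\Gamma n$. Put $\Omega_2=\Omega\setminus\overline{\Omega}_1$ and $\Omega_I=\mathbb R^d\setminus\Omega$. Let $\iota(x)\in\{1,2,I\}$ be the index of the set containing $x$, and define
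$$\gamma_\Gamma(x,y)=\gamma_{\iota(x)\iota(y)}(x,y),\qquad f_\Gamma(x)=f_{\iota(x)}(x).$$
The state equation is
$$\int_{\mathbb R^d}\big(u(x)\gamma_\Gamma(x,y)-u(y)\gamma_\Gamma(y,x)\big)\,dy=f_\Gamma(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Omega_I. \tag{1}$$

The $\gamma_{ij}$ are nonnegative Borel functions on $\mathbb R^d\times\mathbb R^d$. They vanish for $|x-y|>\bar r$ and are bounded on $\{|x-y|\ge r\}$ for each $r>0$. For every $x\in\Omega$ and almost every $y$, the functions $\gamma_{ij}(\cdot,y)$ and $\gamma_{ij}(y,\cdot)$ are assumed to be continuous at $x$. This permits sharp truncation to balls. We consider two classes.

**Singular symmetric kernels.** We have $\gamma_{ij}(x,y)=\gamma_{ji}(y,x)$. There are $s\in(0,1)$ and $r_0>0$ such that $\gamma_{ij}(x,y)|x-y|^{d+2s}$ lies between two positive constants for $0<|x-y|<r_0$. For such $x,y$ and for $i,j\in\{1,2\}$,
$$\gamma_{ij}(x,y)=\sigma_{ij}\Big(x,y,\frac{y-x}{|y-x|}\Big)\,|x-y|^{-d-2s}$$
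with $\sigma_{ij}$ Lipschitz continuous. Writing $\delta w=w(x)-w(y)$, we set
$$A_\Gamma(u,v)=\frac12\iint\delta u\,\delta v\,\gamma_\Gamma\,dy\,dx,\qquad V_c=\{w\in H^s(\mathbb R^d):w=0\text{ on }\Omega_I\}.$$
By the nonlocal Poincaré inequality [4], $A_\Gamma$ is bounded and coercive on $V_c$, uniformly in $\Gamma$.

**Integrable kernels.** The $\gamma_{ij}$ are bounded, and $m_i(x):=\int\gamma_{i\iota(y)}(x,y)\,dy\ge c>0$ on $\Omega$ for $i=1,2$. Here $V_c=L^2(\Omega)$, extended by zero, and $A_\Gamma(u,v)$ is the $L^2(\Omega)$ product of the left side of (1) with $v$.

In both cases the state $u\in V_c$ satisfies $A_\Gamma(u,\phi)=\int_\Omega f_\Gamma\phi$ for all $\phi\in V_c$. Given a measurement $\bar u$ and $\nu\ge0$, the reduced objective functional is
$$J^{red}(\Gamma)=j(\Gamma)+\nu\int_\Gamma dS,\qquad j(\Gamma)=\frac12\int_\Omega(u-\bar u)^2\,dx .$$

## 3 Basic concepts in shape optimization

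### 3.1 Notation and definitions

For $V\in C^2_c(\Omega,\mathbb R^d)$ put $\Gamma^t=(\mathrm{id}+tV)(\Gamma)$ and $\Omega_1^t=(\mathrm{id}+tV)(\Omega_1)$. The shape derivative is
$$D_\Gamma J^{red}(\Gamma)[V]=\lim_{t\searrow0}\frac{J^{red}(\Gamma^t)-J^{red}(\Gamma)}t .$$
The perimeter term contributes $\nu\int_\Gamma H\,V\cdot n\,dS$ [5], so only $j$ has to be studied.

We write $\|w\|_r=(|B_r|^{-1}\int_{B_r}w^2)^{1/2}$, and $[w]_{H^s(B)}$ denotes the Gagliardo seminorm. A symmetric kernel $\gamma$ is *$L$-elliptic* if $L^{-1}\le\gamma|x-y|^{d+2s}\le L$ everywhere. A function $w$ *solves the $\gamma$-equation in $O$ with right side $g$* if $w\in H^s_{loc}(O)$, $\int|w|(1+|y|)^{-d-2s}dy<\infty$, and
$$\frac12\iint\delta w\,\delta\phi\,\gamma=\int g\phi$$
for all $\phi\in H^s$ with compact support in $O$. If no right side is named, it is zero.

We use the following estimate from [12, Theorems 1.1 and 1.2]; see also [13] for this class of functions. There is $\alpha_0=\alpha_0(d,s,L)>0$ such that solutions in $B_{4R}$ for $L$-elliptic kernels satisfy
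$$\sup_{B_R}|w|+R^{\alpha_0}[w]_{C^{\alpha_0}(B_R)}\le C\Big(\|w\|_{4R}+R^{2s}\int_{|y|>R}\frac{|w(y)|}{|y|^{d+2s}}\,dy\Big). \tag{2}$$

### 3.2 The averaged adjoint without a pull-back

The adjoint $v\in V_c$ solves $A_\Gamma(\phi,v)=-\int_\Omega(u-\bar u)\phi$ for all $\phi\in V_c$. Let $u^t$ be the state for $\Gamma^t$, and let the averaged adjoint $v^t\in V_c$ solve
$$A_{\Gamma^t}(\phi,v^t)=-\int_\Omega\Big(\frac{u^t+u}2-\bar u\Big)\phi\qquad\text{for all }\phi\in V_c .$$
Taking $\phi=u^t-u$ and using both state equations gives
$$j(\Gamma^t)-j(\Gamma)=(A_{\Gamma^t}-A_\Gamma)(u,v^t)-\int_\Omega(f_{\Gamma^t}-f_\Gamma)\,v^t\,dx. \tag{3}$$

**Lemma 3.1.** *Let the kernel be singular, and let $f_1,f_2,\bar u\in L^p(\Omega)$ with $p>d/s$. Then states, adjoints and averaged adjoints are bounded, and locally Hölder continuous in $\Omega$, uniformly in the shapes. They converge locally uniformly in $\Omega$ when the indicator functions of the sets $\Omega_1$ converge almost everywhere.*

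*Proof.* Stampacchia's truncation argument shows that a solution with right side $g\in L^p$ and zero exterior values is bounded by $C\|g\|_{L^p}$. On a ball of radius $r$ the bound is $Cr^{2s-d/p}\|g\|_{L^p}$.

Adding $|x-y|^{-d-2s}\mathbf 1_{\{|x-y|\ge r_0\}}$ makes the kernel $L$-elliptic and changes $g$ by a bounded function. On a ball $B_r(x_0)\subset\Omega$, subtract the solution with the same right side and zero exterior values, and apply (2) to the rest. The oscillation on $B_{r^2}(x_0)$ is then at most $C(r^{\alpha_0}+r^{2s-d/p})$.

Finally, coercivity and dominated convergence give convergence in $H^s$. By equicontinuity it is locally uniform. ∎

## 4 Shape derivative of the reduced objective functional

We first introduce the quantities needed for singular kernels. For $z\in\Gamma$ and $n=n(z)$, freeze the kernel by setting $K_{ij}(y)=\sigma_{ij}(z,z,y/|y|)|y|^{-d-2s}$, so that $K_{ij}(y)=K_{ji}(-y)$. For $ij\in\{11,12,22\}$ let
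$$k_{ij}=\int_{\{\omega\in S^{d-1}:\ \omega\cdot n>0\}}K_{ij}(\omega)\,(\omega\cdot n)^{2s}\,d\omega .$$
Put $P=k_{11}/k_{12}$ and $Q=k_{22}/k_{12}$. The *contrast* and its *threshold* are
$$\mu(z)=(P-1)_+(Q-1)_+,\qquad \mu_s=\big(s\,\mathrm B(s,s)\big)^2 .$$
For $-1<\operatorname{Re}\lambda<2s$ define
$$b(\lambda)=2s\,\mathrm B(1+\lambda,2s-\lambda),\qquad \rho(\lambda)=b(\lambda)\frac{\sin\pi(s-\lambda)}{\sin\pi s}-1,\qquad N(\lambda)=\begin{pmatrix}1+P\rho&-b\\-b&1+Q\rho\end{pmatrix}.$$
Note that $\rho(s)=-1$ and $b(s)^2=\mu_s$. Let $\lambda_0=\max\{0,2s-1\}$.

**Lemma 4.1 (Interface exponent).**

(a) *If $\mu>0$, then $\det N$ has exactly one zero $\beta$ in the strip $\lambda_0<\operatorname{Re}\lambda<2s$. It is real and simple, satisfies $\beta<1$, and depends continuously on $(P,Q)$. Moreover $1+Q\rho(\beta)<0$, and $\beta-s$ has the sign of $\mu_s-\mu$.*

(b) *If $\mu=0$, there is no zero with $\lambda_0<\operatorname{Re}\lambda\le s$.*

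(c) *If $s>1/2$, the only zero with $0<\operatorname{Re}\lambda\le\lambda_0$ is $2s-1$, and it is simple.*

The proof is in Appendix A. Where $\mu>0$, set $\vartheta=-(1+Q\rho(\beta))/b(\beta)$ and define the profile
$$U(\tau)=\tau^\beta\quad(\tau\ge0),\qquad U(\tau)=-\vartheta|\tau|^\beta\quad(\tau<0).$$
Let $I^*(y)=U(y\cdot n)^2(K_{1j}-K_{2j})(y)$, with $j=1$ for $y\cdot n<0$ and $j=2$ otherwise. Put
$$\Lambda_0=\frac{b(\beta)}{2\sin\pi s}\,\frac{\sin\pi(\beta-s)}{\beta-s}\,\big(k_{22}-k_{11}\vartheta^2\big),\qquad \Lambda=\Lambda_0-\int_{|y\cdot n|<1<|y|}I^*(y)\,dy,$$
where the second fraction equals $\pi$ for $\beta=s$.

The vector $(-\vartheta,1)$ spans the null space of $N(\beta)$. Hence
$$\big(k_{12}+k_{11}\rho(\beta)\big)\vartheta^2=k_{12}+k_{22}\rho(\beta). \tag{4}$$
Rearranging (4) gives the first of the identities
$$C_*:=(k_{11}-k_{12})\vartheta^2+k_{12}-k_{22}=(2\beta-2s)\Lambda_0,\qquad \int_{S^{d-1}}I^*\,d\omega=(2\beta-2s)\Lambda. \tag{5}$$
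The second follows by polar coordinates, because $I^*$ is homogeneous of degree $2\beta-2s-d$ and $\int_{S^{d-1}}I^*(\omega)|\omega\cdot n|^{2s-2\beta}d\omega=C_*$.

The strength of the singularity of a function $w$ at $z$ is measured by
$$a_w(z)=\lim_{r\searrow0}\frac{\int_{B_r}(w(z+y)-w(z))\,U(y\cdot n)\,dy}{\int_{B_r}U(y\cdot n)^2\,dy}. \tag{6}$$
Finally, let $\beta_*$ be the minimum of $s$ and of all $\beta(z)$ with $z\in\Gamma$ and $\mu(z)\ge\mu_s$. By compactness, $\beta_*>\lambda_0$.

**Assumption (P0), singular kernels.** We have $f_1,f_2,\bar u\in L^p(\Omega)$ for some $p>d/\beta_*$. Near $\Gamma$, the function $f_1-f_2$ is continuous or belongs to $W^{1,1}$.

**Assumption (P1), integrable kernels.** For each $V$ there is $C_0>0$ with $A_{\Gamma^t}(w,w)\ge C_0\|w\|_{L^2}^2$ for all small $t\ge0$. Each of $f_1,f_2,\bar u$ lies in $L^2(\Omega)$ and is continuous or in $H^1$ near $\Gamma$.

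For a planar Lipschitz domain, the $H^1$ data of [1] satisfy both conditions on the data.

**Theorem 4.2 (Hadamard formula for the reduced objective functional).** *Let $\Gamma$ be a shape with state $u$ and adjoint $v$, and let $V\in C_c^2(\Omega,\mathbb R^d)$.*

(i) *Let the kernel be singular and assume (P0). Put*
$$I_z(y)=(u(z)-u(y))\,(v(z)-v(y))\,\big(\gamma_{1\iota(y)}-\gamma_{2\iota(y)}\big)(z,y).$$
*If $\mu(z)<\mu_s$, then $I_z\in L^1(\mathbb R^d)$, and we set $G(z)=\int I_z\,dy$. If $\mu(z)\ge\mu_s$, then $a_u(z)$ and $a_v(z)$ exist, and so does*
$$G(z)=\lim_{\varepsilon\searrow0}\Big(\int_{|y-z|>\varepsilon}I_z(y)\,dy+\Lambda(z)\,a_u(z)\,a_v(z)\,\varepsilon^{2\beta(z)-2s}\Big).$$
*The function $G$ is continuous on $\Gamma$, the shape derivative exists, and*
$$D_\Gamma J^{red}(\Gamma)[V]=\int_\Gamma\big(G-(f_1-f_2)v+\nu H\big)\,V\cdot n\,dS. \tag{7}$$

(ii) *Let the kernel be integrable and assume (P1). For $i=1,2$ put*
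$$u_i(x)=\frac1{m_i(x)}\Big(f_i(x)+\int u(y)\gamma_{\iota(y)i}(y,x)\,dy\Big),$$
$$E_i(x)=\frac12\big(u_i(x)-\bar u(x)\big)^2-u_i(x)\int v(y)\gamma_{i\iota(y)}(x,y)\,dy+\int u(y)v(y)\gamma_{\iota(y)i}(y,x)\,dy .$$
*Then the shape derivative exists and equals $\int_\Gamma(E_1-E_2+\nu H)\,V\cdot n\,dS$.*

Thus $G$ is a Hadamard finite part where $\mu>\mu_s$. Where $\mu=\mu_s$, it is a principal value plus the local term $\Lambda a_ua_v$.

### 4.1 Local analysis for singular kernels

Choose $V_2\in C_c^\infty(\Omega,\mathbb R^d)$ with $V_2\cdot n>|V\cdot n|$ on $\Gamma$, and let $V_1=V+V_2$. Put $F_{\mathbf t}=\mathrm{id}+t_1V_1+t_2V_2$ and $\Gamma_{\mathbf t}=F_{\mathbf t}(\Gamma)$. For small $t_0$, the set
$$\mathcal Z=\{(\mathbf t,z):|\mathbf t|\le t_0,\ z\in\Gamma_{\mathbf t}\}$$
is compact. We denote its points simply by $z$ and cover it by two compact sets, each with its own exponent $\alpha$.

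*The set $\mathcal Z_B$.* By (P0) and $\beta_*>2s-1$, we can fix $\alpha$ with $2s-\beta_*<\alpha<\min\{1,2s-d/p\}$. In particular $\alpha>s$. After decreasing $t_0$, we have $\alpha+\beta>2s$ wherever $\mu\ge\mu_s/2$. By compactness there is $\mu_0\in(\mu_s/2,\mu_s)$ such that $\beta<\alpha$ on $\mathcal Z_B:=\{\mu\ge\mu_0\}$.

*The set $\mathcal Z_A:=\{\mu\le\mu_0\}$.* Here $\det N$ has no zero with $\lambda_0<\operatorname{Re}\lambda\le s$. By compactness and (A2) below, there is $\alpha$ with $s<\alpha<\min\{1,2s-d/p\}$ such that there is no zero with $\lambda_0<\operatorname{Re}\lambda\le\alpha$ either. On this set we use the conventions $U=0$, $a_w=0$, $\Lambda=0$ and $\beta=\alpha$.

Let $\kappa>0$ be a lower bound for $\alpha+\beta-2s$ on both sets. All constants below are uniform on each set.

At $z$ we use orthonormal coordinates with $n=e_d$, and we regard $U$ as a function of $x_d$. The *model kernel* is $\gamma^z(x,y)=K_{ij}(y-x)$, where $i$ and $j$ are the labels of $x$ and $y$. A point has label $1$ if its last coordinate is negative, and label $2$ otherwise.

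**Lemma 4.3 (Liouville property).** *The solutions $W$ of the $\gamma^z$-equation in $\mathbb R^d$ with $\sup_{R\ge1}R^{-\alpha}\|W\|_R<\infty$ are exactly the functions $c+aU$.*

**Lemma 4.4 (Expansion at the interface).** *Let $r_*\le1$ and $0\le t\le r_*/4$. Let $\tilde\gamma$ be $L$-elliptic with*
$$|\tilde\gamma-\gamma^z|\le L(t+|x|+|y|)\,|x-y|^{-d-2s}.$$
*Let $w$ solve the $\tilde\gamma$-equation in $B_{r_*}$ with right side $g$, where $\|w\|_{L^\infty(\mathbb R^d)}+\|g\|_{L^p}\le L$. Then $w=c+aU+w^\sharp$ with $|c|+|a|\le C$ and*
$$\|w^\sharp\|_r+r^{s-d/2}[w^\sharp]_{H^s(B_r)}\le Cr^\alpha\qquad\text{for all }r>0\text{ with }t\le r\le r_*/4. \tag{8}$$
*The constant $C$ does not depend on $t$, $z$, $\tilde\gamma$, $w$ or $g$.*

For $h>0$ write $U_h=U(x_d-h)$. For $0<x_d<h$, let $\Xi_h^z(x,y)$ be the value at $y-x$ of
$$K_{11}-K_{21}\ \text{ if }y_d<0,\qquad \tfrac12(K_{11}-K_{22})\ \text{ if }0<y_d<h,\qquad K_{12}-K_{22}\ \text{ if }y_d>h .$$
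The following quantity does not depend on the tangential part of $x$:
$$T(h,\varepsilon)=\frac1h\int_0^h\int_{|y-x|<\varepsilon}\delta U\,\delta U_h\,\Xi^z_h\,dy\,dx_d .$$

**Lemma 4.5 (Moving a flat interface).** *For fixed $\varepsilon>0$, we have $T(h,\varepsilon)\to\Lambda\varepsilon^{2\beta-2s}$ as $h\searrow0$, uniformly on $\mathcal Z_B$.*

These three lemmas are proved in Appendices B, C and D.

### 4.2 Proof of Theorem 4.2

**Case 1: Singular kernels.**

*Step 1: Flattening.* Fix $\mathbf t$ and $i\in\{1,2\}$. In Steps 1–3 we write $\Gamma=\Gamma_{\mathbf t}$, $X=V_i\circ F_{\mathbf t}^{-1}$ and $\Gamma^t=(\mathrm{id}+tX)(\Gamma)=\Gamma_{\mathbf t+te_i}$. For small $t_0$ we have $X\cdot n>0$ on $\Gamma$.

For $z\in\Gamma$, let $\pi$ parametrize $\Gamma$ as a graph over the tangent plane $\{x_d=0\}$, with $\pi(0)=z$. Define
$$\Psi(\xi+\tau X(z))=\pi(\xi)+\tau X(\pi(\xi)),\qquad \xi_d=0 .$$
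This is a $C^2$ diffeomorphism on a ball $B_{3r_*}$ of uniform size, with $\Psi(0)=z$ and $D\Psi(0)=\mathrm{Id}$. It flattens all the interfaces at once: $\Gamma^t$ becomes $\{x_d=h\}$, where $h=tX(z)\cdot n(z)$. Since the $\sigma_{ij}$ are Lipschitz,
$$\gamma_{ij}(\Psi(x),\Psi(y))=K_{ij}(y-x)+O\big((|x|+|y|)|x-y|^{-d-2s}\big),\qquad\det D\Psi(x)=1+O(|x|). \tag{9}$$

Transport the equations for $u$, $v$ and $v^t$ to $B_{3r_*}$. Extend the functions by zero and the kernels by the model kernel, which is shifted by $he_d$ in the case of $v^t$. By Lemma 3.1, the extension changes the right sides in $B_{2r_*}$ only by bounded functions.

Apply Lemma 4.4 with parameter $0$ to $u$ and $v$. Apply it with parameter $t$ to $v^t$, after translating by $he_d$. We obtain
$$u\circ\Psi=u(z)+a_uU+u^\sharp,\qquad v\circ\Psi=v(z)+a_vU+v^\sharp,\qquad v^t\circ\Psi=c^t+a^tU_h+v^{t\sharp}. \tag{10}$$
The bound (8) holds for $u^\sharp$ and $v^\sharp$ at all small radii, and for $v^{t\sharp}$ at all small radii $r\ge t$. The constant terms for $u$ and $v$ are identified by continuity.

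On $\mathcal Z_B$ we have $\Psi(x)=z+x+O(|x|^2)$, and $U$ is $\beta$-Hölder. Hence
$$\|u(z+\cdot)-u(z)-a_uU\|_r\le C(r^\alpha+r^{2\beta}).$$
So the coefficient $a_u$ in (10) is the limit (6), and that limit is uniform. By Lemma 3.1, $a_u$ is continuous on $\mathcal Z_B$. The same holds for $a_v$.

Since $v^t\to v$ locally uniformly, comparing the last two expansions in $\|\cdot\|_r$ gives $\limsup_{t\to0}\sup_z|a^t-a_v|\le C\sup_zr^{\alpha-\beta}$ for every small $r$. Thus $a^t\to a_v$ uniformly on $\mathcal Z_B\cap\Gamma$.

*Step 2: The density.* On each of $\mathcal Z_A$ and $\mathcal Z_B$, the function
$$G_\varepsilon(z)=\int_{|y-z|>\varepsilon}I_z\,dy+\Lambda a_ua_v\,\varepsilon^{2\beta-2s}$$
is continuous, by Lemma 3.1 and dominated convergence.

Let $\varepsilon/2\le\varepsilon'\le\varepsilon$. By (8)–(10) and the Cauchy–Schwarz inequality, the integral of $I_z$ over $\{\varepsilon'<|y-z|<\varepsilon\}$ equals the integral of $a_ua_vI^*$ over the preimage of this annulus under $\Psi$, up to $O(\varepsilon^\kappa)$. The preimage differs from $\{\varepsilon'<|x|<\varepsilon\}$ by a set of measure $O(\varepsilon^{d+1})$. On that set $|I^*|\le C\varepsilon^{2\beta-2s-d}$, and we have $1+2\beta-2s\ge\kappa$.

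The second identity in (5) now gives $|G_\varepsilon-G_{\varepsilon'}|\le C\varepsilon^\kappa$. Therefore $G_\varepsilon$ converges uniformly on each of the two sets.

If $\mu<\mu_s$, then $\beta>s$. In that case the integral of $|I_z|$ over the annulus is $O(\varepsilon^{2\beta-2s})$, so $I_z\in L^1$, and the correction term tends to zero. On both sets the limit is therefore the function $G$ of the theorem, and $G$ is continuous on $\mathcal Z$.

*Step 3: The one-sided derivative along $X$.* The layer $S_t=\Omega_1^t\setminus\Omega_1$ is parametrized by $z+\tau X(z)$ with $0\le\tau<t$. The volume element is $(X\cdot n+O(t))\,dS\,d\tau$. By (P0) and Lemma 3.1,
$$\frac1t\int_{S_t}(f_1-f_2)v^t\,dx\to\int_\Gamma(f_1-f_2)\,v\,X\cdot n\,dS. \tag{11}$$
By symmetry of the kernels,
$$(A_{\Gamma^t}-A_\Gamma)(u,v^t)=\int_{S_t}\int_{\mathbb R^d}\delta u\,\delta v^t\,\Xi_t\,dy\,dx,$$
where $\Xi_t=\gamma_{1\iota(y)}-\gamma_{2\iota(y)}$ for $y\notin S_t$, and $\Xi_t=\frac12(\gamma_{11}-\gamma_{22})$ for $y\in S_t$.

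Fix a small $\varepsilon>0$. By dominated convergence, the part with $|x-y|>\varepsilon$, divided by $t$, tends to
$$\int_\Gamma X\cdot n\int_{|y-z|>\varepsilon}I_z\,dy\,dS .$$

For the remaining part, divide $\Gamma$ into at most $Ct^{1-d}$ Borel cells $\Sigma$ of diameter at most $t$. We require each cell to lie in $\mathcal Z_B$ or in its complement, and in the latter case we use the conventions of $\mathcal Z_A$. Pick $z\in\Sigma$. In the chart at $z$, the part of $S_t$ over $\Sigma$ is an oblique cylinder $\mathcal C\subset B_{C_1t}$ between $\{x_d=0\}$ and $\{x_d=h\}$. Its volume is $h|\Sigma|(1+O(t))$.

Say that $w$ has *order* $\lambda$ if it satisfies (8), with $\lambda$ in place of $\alpha$, for all small $r\ge t$. Then $U$ and $U_h$ have order $\beta$, and the remainders in (10) have order $\alpha$. Let $w,w'$ have orders $\lambda,\lambda'\in\{\alpha,\beta\}$, let $l\in\{0,1\}$, and suppose $e:=\lambda+\lambda'+l-2s\ge\kappa$. For $t\ll\varepsilon$ we claim that
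$$\int_{B_{C_1t}}\int_{B_{2\varepsilon}}|\delta w|\,|\delta w'|\,\frac{(|x|+|y|)^l}{|x-y|^{d+2s}}\,dy\,dx\le Ct^d\varepsilon^\kappa. \tag{12}$$
Indeed, by Cauchy–Schwarz and the seminorm bounds, the region $y\in B_{2C_1t}$ contributes at most $Ct^{d+e}$. On a dyadic shell $r<|y|<2r$ with $r\ge2C_1t$ we have $|x-y|\ge r/2$, and the $L^2$ bounds give at most $Ct^dr^e$. Summing over the shells proves (12).

Insert (9) and (10) into the integral over $x\in\mathcal C$ and $|\Psi(x)-\Psi(y)|<\varepsilon$. By (12), we may replace its integrand by $a_ua^t\,\delta U\,\delta U_h\,\Xi_h^z$ at the cost $O(t^d\varepsilon^\kappa)$. As in Step 2, we may then replace the domain of $y$ by $\{|x-y|<\varepsilon\}$ at the same cost. All horizontal sections of $\mathcal C$ have the same area, so the cell contributes
$$a_u(z)\,a^t(z)\,|\mathcal C|\,T(h,\varepsilon)+O(t^d\varepsilon^\kappa).$$

Sum over the cells and divide by $t$. By Lemma 4.5 and Step 1, the main terms are, up to $o(1)$, Riemann sums for the integral of $\Lambda a_ua_v\varepsilon^{2\beta-2s}X\cdot n$ over $\Gamma\cap\mathcal Z_B$. Hence
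$$\limsup_{t\searrow0}\Big|\frac1t(A_{\Gamma^t}-A_\Gamma)(u,v^t)-\int_\Gamma G_\varepsilon\,X\cdot n\,dS\Big|\le C\varepsilon^\kappa .$$
Letting $\varepsilon\to0$ and using (3) and (11), we obtain
$$\lim_{t\searrow0}\frac{j(\Gamma^t)-j(\Gamma)}t=\int_\Gamma\big(G-(f_1-f_2)v\big)\,X\cdot n\,dS. \tag{13}$$

*Step 4: General fields.* The function $\mathbf t\mapsto j(\Gamma_{\mathbf t})$ is continuous, and its right partial derivatives are given by (13). They are continuous in $\mathbf t$, by Step 2, Lemma 3.1 and the continuity of $\mathbf t\mapsto(f_1-f_2)\circ F_{\mathbf t}$ in $L^1(\Gamma)$.

A continuous function with continuous right partial derivatives is of class $C^1$. Since $F_{(t,-t)}=\mathrm{id}+tV$, differentiating along $(t,-t)$ proves (7).

**Case 2: Integrable kernels.** The function $m_i$ and the integrals in the definitions of $u_i$ and $E_i$ are bounded and continuous in $x$. Equation (1) says that $u=u_\iota$.

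Let $\iota_t$ be the labelling for $\Gamma^t$, and put $\hat u^t=u_{\iota_t}$ on $\Omega$ and $\psi_t=\mathbf 1_{\Omega_1^t}-\mathbf 1_{\Omega_1}$. The function $\psi_t$ is supported within distance $Ct$ of $\Gamma$. So (P1) gives $\int|\psi_t|(1+u_1^2+u_2^2)\le Ct$, and in particular $\|\hat u^t-u\|_{L^2}\le Ct^{1/2}$.

With $k=\iota_t(x)$, the residual of $\hat u^t$ in the state equation for $\Gamma^t$ is
$$r^t(x)=\int\psi_t(y)\Big(u_k(x)(\gamma_{k1}-\gamma_{k2})(x,y)-u_1(y)\gamma_{1k}(y,x)+u_2(y)\gamma_{2k}(y,x)\Big)dy .$$
Thus $|r^t|\le Ct(1+|\hat u^t|)$. By coercivity, $e^t=u^t-\hat u^t$ satisfies $\|e^t\|_{L^2}\le Ct$. Dominated convergence gives $(A_{\Gamma^t}-A_\Gamma)(e^t,v)=o(t)$, and therefore
$$\int_\Omega(u-\bar u)e^t=-A_\Gamma(e^t,v)=\int_\Omega r^tv+o(t).$$
Replacing $k$ by $\iota(x)$ changes the last integral by $o(t)$. Expanding the square in $j(\Gamma^t)$ and using Fubini's theorem, we arrive at
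$$j(\Gamma^t)-j(\Gamma)=\int_{\Omega_1^t}(E_1-E_2)\,dx-\int_{\Omega_1}(E_1-E_2)\,dx+o(t).$$

Near $\Gamma$, the function $E_1-E_2$ is a sum of products of continuous functions with at most two $H^1$ functions. Its traces on $\Gamma^\tau$, pulled back to $\Gamma$, thus depend continuously on $\tau$ in $L^1(\Gamma)$. The transport formula proves (ii). ∎

## 5 Examples

In this section $\gamma_{ij}=\sigma_{ij}|x-y|^{-d-2s}\mathbf 1_{\{|x-y|<\bar r\}}$ with positive constants $\sigma_{ij}=\sigma_{ji}$. Then $P=\sigma_{11}/\sigma_{12}$ and $Q=\sigma_{22}/\sigma_{12}$.

**Example 5.1 (Below the threshold).** The singular kernel in the experiments of [1] has $\sigma_{11}:\sigma_{12}:\sigma_{22}=100:10:1$, so $\mu=0$. For every $s$, formula (7) holds with $G=\int I_z\,dy$ as soon as the data satisfy (P0) with $p>d/s$.

**Example 5.2 (The threshold is sharp).** Let $\mu\ge\mu_s$ and $\sigma_{11}\ne\sigma_{22}$. Then $\Lambda$ is a positive multiple of $\Lambda_0$. For $\beta<s$ this follows from (5). For $\beta=s$ the function $I^*$ is odd, so $\Lambda=\Lambda_0$. Moreover $\Lambda_0\ne0$, since $k_{22}=k_{11}\vartheta^2$ and (4) would force $k_{11}=k_{22}$.

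Suppose that $\Gamma$ is flat near $z=0$. For $g\in L^p(\Omega)$, let $\mathfrak a(g)$ be the coefficient (6) at $0$ of the solution with right side $g$. By Lemma 4.4, $\mathfrak a$ is a continuous linear functional. We show that it is not zero.

Let $\chi$ be a smooth cutoff with small support that equals one near $0$. Since $U$ solves the model equation, $\chi U$ solves it with the right side
$$\mathrm{p.v.}\int U(y)\,\delta\chi\,\gamma^z\,dy=U(x)\ \mathrm{p.v.}\int\delta\chi\,\gamma^z\,dy-\int\delta U\,\delta\chi\,\gamma^z\,dy .$$
Both terms are bounded on $\Omega$, because $1+\beta>2s$. For the first term one uses that $\gamma^z(x,\cdot)$ is even about $x$ on $B_{|x_d|}(x)$. Passing from $\gamma^z$ to $\gamma_\Gamma$ adds a bounded function. So $\mathfrak a(g)=1$ for some bounded $g$.

By density there is $g\in C_c^\infty(\Omega)$ with $\mathfrak a(g)\ne0$. Take $f_1=f_2=g$ and $\bar u=cg$. Then $a_u(0)=\mathfrak a(g)\ne0$, and $a_v(0)=c\,\mathfrak a(g)-\mathfrak a(u)\neq0$ for a suitable $c$. By continuity, $\Lambda a_ua_v\neq0$ on a relatively open part of $\Gamma$. On that part, for these smooth data:

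- if $\mu>\mu_s$, then $\int_{|y-z|>\varepsilon}I_z\,dy$ diverges like $\varepsilon^{2\beta-2s}$;
- if $\mu=\mu_s$, it converges, but its limit is not $G(z)$.

**Example 5.3 (The local term).** For $\mu=\mu_s$ we have $\vartheta^2=(k_{22}-k_{12})/(k_{11}-k_{12})$ and
$$\Lambda=\frac{\pi s\,\mathrm B(s,s)}{2\sin\pi s}\cdot\frac{k_{12}(k_{11}-k_{22})}{k_{11}-k_{12}} .$$
Let $\Gamma_{\!E}$ be Euler's Gamma function, and give $\sigma_{12}$ the normalization of $(-\Delta)^s$. This means $k_{12}=\Gamma_{\!E}(1+2s)\sin(\pi s)/\pi$. As $k_{11}\to\infty$ along $\mu=\mu_s$, the profile tends to $\tau_+^s$ and $\Lambda\to\Gamma_{\!E}(1+s)^2$. This is the constant in the Dirichlet formula of [7].

## 6 Concluding remarks

Under (P0) or (P1), the shape derivative is an interface integral with an explicit density. For singular kernels, a stationary shape satisfies $\nu H=(f_1-f_2)v-G$ almost everywhere on $\Gamma$. Where $\mu\ge\mu_s$, an evaluation of $G$ must in general take the singular coefficients $a_u$ and $a_v$ into account.

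We have not treated interfaces with corners, singular kernels without the structure of Section 2 near the diagonal, or the discretization of (7).

## Appendix A. Proof of Lemma 4.1

For $-1<\operatorname{Re}\lambda<2s$ we have
$$b(\lambda)=2s\int_0^\infty\frac{y^\lambda\,dy}{(1+y)^{1+2s}},\qquad\rho(\lambda)=2s\ \mathrm{p.v.}\int_0^\infty\frac{1-y^\lambda}{|1-y|^{1+2s}}\,dy. \tag{A1}$$
The first formula is Euler's integral. For the second, the substitution $y\mapsto1/y$ on $(1,\infty)$ turns the right side into
$$2s\int_0^1(1-y^\lambda)(1-y^{2s-1-\lambda})(1-y)^{-1-2s}\,dy .$$
For $s\ne\frac12$, analytic continuation of the Beta integral evaluates this as $-1-2s[\mathrm B(1+\lambda,-2s)+\mathrm B(2s-\lambda,-2s)]$. This equals $\rho(\lambda)$ by the reflection formula. The case $s=\frac12$ follows by continuity.

By Stirling's formula, uniformly in closed substrips,
$$b\to0\quad\text{and}\quad|\rho|\to\infty\qquad\text{as }|\operatorname{Im}\lambda|\to\infty. \tag{A2}$$

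Put $\zeta=\lambda+\frac12-s=\xi+i\eta$, $\zeta_0=|s-\frac12|$ and $q_\pm(\tau)=e^{-(s+1/2)\tau}(1\pm e^{-\tau})^{-1-2s}$. Substituting $y=e^{\pm\tau}$ in (A1) gives
$$\rho=4s\int_0^\infty(\cosh\zeta_0\tau-\cosh\zeta\tau)\,q_-\,d\tau,\qquad b=4s\int_0^\infty\cosh(\zeta\tau)\,q_+\,d\tau .$$
At $\lambda=\lambda_0$, that is at $\zeta=\zeta_0$, we have $\rho=0$ and $b=1$. Since $q_->q_+>0$, we have $-\rho'>b'>0$ for real $\zeta>0$.

Each of $q_-+q_+$ and $q_--q_+$ is a nonzero series with nonnegative coefficients in the functions $e^{-c\tau}$, where $c\in s+\frac12+\mathbb N_0$. For $\xi,\eta>0$,
$$\operatorname{Im}\int_0^\infty\cosh(\zeta\tau)\,e^{-c\tau}d\tau=\operatorname{Im}\frac c{c^2-\zeta^2}>0 .$$
It follows that
$$-\operatorname{Im}\rho>|\operatorname{Im}b|\qquad\text{for }\xi,\eta>0. \tag{A3}$$
Zeros of $\det N$ occur in conjugate pairs, so we may assume $\eta\ge0$.

*Part (a).* Here $P,Q>1$. For $\eta>0$, (A3) shows that the real symmetric matrix $\operatorname{Im}N$ is negative definite. Hence $N$ is invertible.

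For real $\lambda>\lambda_0$, the matrix $N'$ is negative definite. The eigenvalues of $N$ are distinct because $b\neq0$. They start from $0$ and $2$ at $\lambda_0$ and have negative derivatives. So only the upper eigenvalue can vanish, it does so at most once, and the zero is simple.

Write $N=N_1+\rho\operatorname{diag}(P-1,Q-1)$, where $N_1$ belongs to $P=Q=1$. The upper eigenvalue $1+\rho+b$ of $N_1$ is at most $2$, and it vanishes at $\lambda=1$ if $s>\frac12$. Also $\rho<0$, and $\rho\to-\infty$ as $\lambda\to2s$. So the zero $\beta$ exists and $\beta<\min\{1,2s\}$. It is continuous in $(P,Q)$ by the implicit function theorem.

The matrix $N(\beta)$ is negative semidefinite and $b\ne0$, so its diagonal entries are negative. Finally $\det N(s)=\mu-\mu_s$, and the lower eigenvalue is negative. This gives the sign of $\beta-s$.

*Part (b).* By symmetry let $P\le1$. We have $\zeta_0<\xi\le\frac12$. For real $\lambda$ we have $-1\le\rho<0$ and $b>1$. Hence $0\le1+P\rho<1$ and $1+Q\rho<1$, so $\det N<0$.

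Now let $\eta>0$. With the digamma function $\psi$,
$$\partial_\xi\arg b=\operatorname{Im}\big[\psi(s+\tfrac12+\zeta)-\psi(s+\tfrac12-\zeta)\big]>0 .$$
Moreover $\arg b=0$ at $\xi=0$, and $\arg b=\arg(s+i\eta)$ at $\xi=\frac12$. Thus $0<\arg b<\pi/2$. It follows that
$$\frac{1+P\rho}b=P\,\frac{\cos\pi\zeta}{\sin\pi s}+\frac{1-P}b$$
has an argument in $[-\pi/2,0)$. By (A3), $(1+Q\rho)/b$ has an argument in $(-3\pi/2,0)$. The product of the two numbers cannot be $1$.

*Part (c).* Here $-\zeta_0<\xi\le\zeta_0$. The integral formulas give $|b|\le1$, and $\operatorname{Re}\rho>0$ unless $\zeta=\zeta_0$. So $\det N\neq0$ for $\zeta\neq\zeta_0$. At $\zeta_0$ the determinant vanishes, and its derivative is $(P+Q)\rho'-2b'<0$. ∎

## Appendix B. Proof of Lemma 4.3

*Reduction to one dimension.* By (2), a solution with growth exponent $\lambda\in[0,2s)$ has a $C^{\alpha_0}(B_R)$ seminorm of order $R^{\lambda-\alpha_0}$. It is therefore constant if $\lambda<\alpha_0$. Otherwise its difference in a tangential direction $e$ is a solution with growth exponent $\lambda-\alpha_0$.

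So some iterated difference of $W$ vanishes. Then $k\mapsto W(x+ke)$ is a polynomial on $\mathbb Z$ of sublinear growth, hence constant. Thus $W=W(x_d)$.

For $x,y\in\mathbb R$, let $k_0(x,y)$ be $k_{11}$ if both are negative, $k_{22}$ if both are positive, and $k_{12}$ otherwise. Integrating $\gamma^z$ over the tangential variables gives $k_0(x_d,y_d)|x_d-y_d|^{-1-2s}$. Testing $W$ with $\phi$ in $\mathbb R^d$ is therefore the same as testing with $\int\phi\,dx'$ in the equation
$$\iint_{\mathbb R^2}\delta W\,\delta\varphi\;k_0\,|x-y|^{-1-2s}\,dy\,dx=0. \tag{B1}$$
To justify this, restrict first to $|x_d-y_d|>\varepsilon$ and then let $\varepsilon\to0$.

*The profile is a solution.* For $W$ smooth away from $0$, set $w(\tau)=(W(-e^\tau),W(e^\tau))$. Away from $0$, equation (B1) reads $\mathcal Nw=0$, where
$$(\mathcal Nw)_1(\tau)=2sP\ \mathrm{p.v.}\!\int_0^\infty\frac{w_1(\tau)-w_1(\tau+\log y)}{|1-y|^{1+2s}}\,dy+2s\int_0^\infty\frac{w_1(\tau)-w_2(\tau+\log y)}{(1+y)^{1+2s}}\,dy .$$
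The second component has $Q$ in place of $P$ and the indices exchanged. By (A1), $\mathcal N(e^{\lambda\tau}c)=e^{\lambda\tau}N(\lambda)c$. So $U$ solves (B1) away from $0$.

We have $U\in H^s_{loc}$, since $\beta>s-\frac12$. Let $\chi$ be a cutoff equal to one near $0$, and let $\varphi$ be smooth. By scaling, testing $U$ with $\varphi\,\chi(\cdot/r)$ gives $O(r^{\beta+1-2s})$, which tends to zero. So $U$ solves (B1) on all of $\mathbb R$.

*There are no other solutions.* Normalize $W(0)=0$. We may assume $\alpha_0\le\alpha$, and then $|W(x)|\le C\max\{|x|^{\alpha_0},|x|^\alpha\}$. Mollify $w$ in $\tau$. This preserves the equation away from $0$, and all derivatives of $w$ are then $O(\max\{e^{\alpha_0\tau},e^{\alpha\tau}\})$.

For real $\lambda\in(-1,2s)$, let $X_\lambda$ be the space of smooth functions all of whose derivatives are $O(e^{\lambda\tau})$. The operator $\mathcal N$ preserves $X_\lambda$. Split $w=w_-+w_+$ smoothly, with $w_-=0$ for $\tau>1$ and $w_+=0$ for $\tau<0$. Then $g=\mathcal Nw_+=-\mathcal Nw_-$ lies in $X_\lambda$ for $\lambda\in(-1,\alpha_0]\cup[\alpha,2s)$, and hence for all $\lambda\in(-1,2s)$.

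The transform $\hat g(\lambda)=\int e^{-\lambda\tau}g\,d\tau$ is thus holomorphic in the strip and decays rapidly on vertical lines. We have $N\hat w_+=\hat g$ for $\alpha<\operatorname{Re}\lambda<2s$, and $N\hat w_-=-\hat g$ for $0<\operatorname{Re}\lambda<\alpha_0$.

Invert these transforms on a line just to the right of $\operatorname{Re}\lambda=\alpha$ and on a line just to the right of $\operatorname{Re}\lambda=0$. By (A2), $w$ is the sum of the residues of $e^{\lambda\tau}N^{-1}\hat g$ between the two lines. By Lemma 4.1 and the choice of $\alpha$, the only possible poles are $\beta$ (on $\mathcal Z_B$) and $2s-1$ (if $s>\frac12$). They are simple zeros of $\det N$, so each residue lies in the null space of $N$.

Every mollification of $W$, and hence $W$ itself, therefore has the form $aU+a'|x|^{2s-1}$, with the last term absent for $s\le\frac12$. Testing $|x|^{2s-1}$ with $(1-|x|^{2s-1})_+$ in (B1) gives a negative number. So $a'=0$. ∎

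## Appendix C. Proof of Lemma 4.4

Let $t>0$ first. Let $\ell_r=c_r+a_rU$ be the $L^2(B_r)$ projection of $w$ onto the span of $1$ and $U$. On $\mathcal Z_A$ all terms containing $a_r$ are absent. Set
$$M=\sup_{r\ge t}r^{-\alpha}\|w-\ell_r\|_r<\infty .$$
On $\mathcal Z_B$ the norm $\|c+aU\|_r$ is comparable to $|c|+|a|r^\beta$, and $\beta<\alpha$. Comparing projections at dyadic radii therefore gives
$$\|w-\ell_{r'}\|_r\le CMr^\alpha\quad(t\le r'\le r),\qquad|c_{r'}|+|a_{r'}|\le C(1+M)\quad(t\le r'\le1).$$
For $t\le r'\le r\le r_*/4$ define
$$W(x)=\frac{(w-\ell_{r'})(rx)}{(1+M)\,r^\alpha}.$$
Then $\|W\|_R\le CR^\alpha$ for all $R\ge1$.

Fix $\alpha'\in(\alpha,\min\{1,2s\})$. The rescaled kernel $\gamma_r(x,y)=r^{d+2s}\tilde\gamma(rx,ry)$ satisfies
$$|\gamma_r-\gamma^z|\,|x-y|^{d+2s}\le C\min\{1,r(1+|x|+|y|)\}\le C\big(r(1+|x|+|y|)\big)^{\alpha'-\beta}.$$
Let $\phi\in H^s$ be supported in $B_R$, where $R<r_*/r$. Since $U$ solves the model equation,
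$$\frac12\iint\delta W\,\delta\phi\,\gamma_r=\frac{r^{2s-\alpha}}{1+M}\int g(rx)\phi\,dx-\frac{a_{r'}r^{\beta-\alpha}}{2(1+M)}\iint\delta U\,\delta\phi\,(\gamma_r-\gamma^z).$$
The right side is bounded in absolute value by
$$C_R\big(r^{2s-d/p-\alpha}+r^{\alpha'-\alpha}\big)\|\phi\|_{H^s}. \tag{C1}$$
For the second term we used $U\in H^s_{loc}$ near the support of $\phi$, and $\alpha'<2s$ for the tail. Both exponents in (C1) are positive.

Test with $\chi^2W$ for a cutoff $\chi$, and use $\delta W\,\delta(\chi^2W)=(\delta(\chi W))^2-W(x)W(y)(\delta\chi)^2$. This gives the Caccioppoli bound
$$[W]_{H^s(B_R)}\le C_R\qquad\text{for }1\le R<r_*/(2r). \tag{C2}$$

We claim that $M\le C$. Otherwise there is a sequence of admissible data with $M_k\to\infty$. Choose $r_k\ge t_k$ with $r_k^{-\alpha}\|w_k-\ell_{r_k}\|_{r_k}\ge M_k/2$. Since the $w_k$ are uniformly bounded, $r_k\to0$. Form $W_k$ with $r'=r=r_k$.

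By (C2) and compactness, a subsequence converges to some $W$, strongly in $L^2_{loc}$ and weakly in $H^s_{loc}$. We may also assume that the points $z_k$ and their coordinate frames converge, with $z_k\to z$. The tails of the $W_k$ are uniformly small, because $\alpha<2s$.

By (C1), $W$ solves the $\gamma^z$-equation in $\mathbb R^d$, and $\|W\|_R\le CR^\alpha$ for $R\geq1$. Lemma 4.3 gives $W=c+aU$. But $W$ is orthogonal to $1$ and $U$ in $L^2(B_1)$, and $\|W\|_1\ge\frac12$. This is a contradiction.

With $M\le C$, the choice $r'=t$ and (C2) prove (8) for $w^\sharp=w-\ell_t$. If $t=0$, apply this result for all small $t>0$ and pass to a convergent subsequence of $(c_t,a_t)$. ∎

## Appendix D. Proof of Lemma 4.5

First replace the ball in the definition of $T$ by the slab $\{|y_d-x_d|<\varepsilon\}$, and call the result $T^1$. The added region stays away from the singularity. Its contribution converges uniformly to
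$$\int_{|y_d|<\varepsilon<|y|}I^*\,dy=(\Lambda_0-\Lambda)\,\varepsilon^{2\beta-2s}.$$
It remains to show that $T^1\to\Lambda_0\varepsilon^{2\beta-2s}$.

Let $k_h(x,y)=k_0(x-h,y-h)$ and $dm=\frac12|x-y|^{-1-2s}dy\,dx$ on $\mathbb R^2$. Tangential integration and scaling give
$$T^1(h,\varepsilon)=h^{2\beta-2s}\,\mathcal T(\varepsilon/h),\qquad\mathcal T(R)=\iint_{|x-y|<R}(k_1-k_0)\,\delta U\,\delta U_1\,dm .$$
The integrand vanishes unless $x$ or $y$ lies in $(0,1)$. Since $U$ is $\beta$-Hölder, for $R>1$ we have
$$\mathcal T'(R)=C_*R^{2\beta-2s-1}+O(R^{\beta-2s-1}).$$
By (5), it follows that
$$\mathcal T(R)=\mathcal T_\infty+\Lambda_0R^{2\beta-2s}+O(R^{\beta-2s}),$$
where
$$\mathcal T_\infty=\mathcal T(1)-\Lambda_0+\int_1^\infty\big(\mathcal T'(R)-C_*R^{2\beta-2s-1}\big)dR .$$
The number $\mathcal T_\infty$ is continuous in $(k_{11},k_{12},k_{22})$ on $\{\mu>0\}$. Consequently, for fixed $\varepsilon$,
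$$T^1(h,\varepsilon)=\Lambda_0\varepsilon^{2\beta-2s}+\mathcal T_\infty h^{2\beta-2s}+O(h^\beta). \tag{D1}$$

We claim that $\mathcal T_\infty=0$ whenever $\beta\le s$. By continuity it suffices to treat $\beta<s$. In that case
$$\mathcal T_\infty=\iint(k_1-k_0)\,\delta U\,\delta U_1\,dm,$$
and the integral converges absolutely.

Take $\chi\in C_c^\infty(\mathbb R)$ with $\chi(0)=1$, put $\chi_R=\chi(\cdot/R)$, and write $\overline w=\frac12(w(x)+w(y))$. Test the $k_0$-equation for $U$ with $\chi_RU_1$, and the $k_1$-equation for $U_1$ with $\chi_RU$. Subtracting and using $\delta(\chi w)=\overline\chi\,\delta w+\overline w\,\delta\chi$, we get
$$\iint(k_1-k_0)\,\overline{\chi_R}\,\delta U\,\delta U_1\,dm=\iint\delta\chi_R\,\big(k_0\overline{U_1}\,\delta U-k_1\overline U\,\delta U_1\big)\,dm .$$
The left side tends to $\mathcal T_\infty$ as $R\to\infty$. With $\eta=1/R$, scaling and symmetry turn the right side into
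$$R^{1+2\beta-2s}\int_{\mathbb R}\big(U(x-\eta)\Phi_0(x)-U(x+\eta)\Phi_\eta(x)\big)dx, \tag{D2}$$
where
$$\Phi_\eta(x)=\frac12\int_{\mathbb R}k_0\,\delta U\,\frac{\chi(x+\eta)-\chi(y+\eta)}{|x-y|^{1+2s}}\,dy .$$

Since $|\delta U|\le C|x-y|^\beta$ and $2s-1<\beta<2s$, for $0<\eta\le1$ we have
$$|\Phi_0(x)|+\eta^{-1}|\Phi_\eta(x)-\Phi_0(x)|\le C(1+|x|)^{\beta-1-2s}.$$
Both $|U|$ and $|U'|$ are integrable against this weight, because $0<\beta<s$. So the integral in (D2) is $O(\eta)$, and (D2) is $O(R^{2\beta-2s})$, which tends to zero. This proves the claim.

Thus $\mathcal T_\infty$ is continuous on the compact set $\mathcal Z_B$ and vanishes wherever $\beta\le s$. It follows that $\mathcal T_\infty h^{2\beta-2s}\to0$ uniformly, and (D1) proves the lemma. ∎

## References

[1] V. Schulz, M. Schuster, C. Vollmann, *Shape optimization for interface identification in nonlocal models*, arXiv:1909.08884, revised version.

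[2] M. Schuster, V. Schulz, *Second order shape optimization for an interface identification problem constrained by nonlocal models*, arXiv:2406.09118.

[3] M. Schuster, V. Schulz, *Interface identification constrained by local-to-nonlocal coupling*, arXiv:2402.12871.

[4] Q. Du, M. Gunzburger, R. B. Lehoucq, K. Zhou, *Analysis and approximation of nonlocal diffusion problems with volume constraints*, SIAM Rev. 54 (2012).

[5] M. C. Delfour, J.-P. Zolésio, *Shapes and Geometries*, 2nd ed., SIAM, 2011.

[6] A.-L. Dalibard, D. Gérard-Varet, *On shape optimization problems involving the fractional Laplacian*, arXiv:1202.4920.

[7] S. M. Djitte, M. M. Fall, T. Weth, *A fractional Hadamard formula and applications*, arXiv:2002.07719.

[8] D. Kriventsov, *Regularity for a local-nonlocal transmission problem*, arXiv:1404.1363.

[9] S. Dipierro, X. Ros-Oton, E. Valdinoci, M. Weidner, *The Neumann problem for the fractional Laplacian: optimal regularity via the Mellin transform*, arXiv:2510.13340.

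[10] X. Ros-Oton, J. Serra, *Boundary regularity for fully nonlinear integro-differential equations*, Duke Math. J. 165 (2016).

[11] A. Laurain, K. Sturm, *Distributed shape derivative via averaged adjoint method and applications*, ESAIM Math. Model. Numer. Anal. 50 (2016).

[12] A. Di Castro, T. Kuusi, G. Palatucci, *Local behavior of fractional p-minimizers*, Ann. Inst. H. Poincaré Anal. Non Linéaire 33 (2016), arXiv:1505.00361.

[13] M. Cozzi, *Regularity results and Harnack inequalities for minimizers and solutions of nonlocal problems: a unified approach via fractional De Giorgi classes*, J. Funct. Anal. 272 (2017).
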